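\documentclass[11pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[a4paper,total={6.6in,9.7in}]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\diff}{\mathrm d}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pos}{pos}
\allowdisplaybreaks
\title{Semi-Discrete Optimal Transport:\\
Tight Complexity in the Accuracy and the Number of Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
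\maketitle

\begin{abstract}
The optimal transport distance between the Lebesgue measure on the hypercube and a two-point distribution is known to be \#P-hard to compute. This leaves open how many of its digits are accessible and how their price depends on the number of atoms. We show that, for the quadratic cost and in unrestricted dimension, computing $L$ binary digits of the distance to a distribution with $N$ atoms takes time $2^{\Theta(\sqrt{L\min\{N,L\}})}$ up to polynomial factors. The lower bound assumes the exponential time hypothesis, in its randomized form for randomized algorithms, and holds for every cost $\|\bm x-\bm y\|^p$ with $p\ge1$. For $N\le L$ it is matched by a new deterministic algorithm. In particular, with a fixed number of atoms an accuracy~$\varepsilon$ costs only $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, whereas with $\log(1/\varepsilon)$ atoms a power of~$1/\varepsilon$ is unavoidable. Both bounds rest on new results about the volume of a hypercube cut by a few halfspaces.
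\end{abstract}

\section{Introduction}
A semi-discrete optimal transport problem asks for the cheapest way to move a continuous probability measure~$\mu$ on~$\R^d$ onto a measure~$\nu$ with $N$ atoms. For the quadratic cost its solution is a power diagram \citep{aha}. In low dimension this structure permits very accurate computations. \citet{kmt} establish linear convergence of a damped Newton method, and \citet{arsy} reach an additive error~$\varepsilon$ in time proportional to $N^{\mc O(d)}\log(1/\varepsilon)$, given an oracle for the mass of simple regions. In high dimension one resorts to sampling \citep{genevay,tsk}. The running time is then polynomial in $d$ and $N$, but it also grows like a power of~$1/\varepsilon$.

\citet[Theorem~2.2]{tsk} explain why the two advantages cannot be combined. They prove that the problem with cost $\|\bm x-\bm y\|^p$, $p\ge 1$, is \#P-hard when $\mu$ is uniform on~$[0,1]^d$ and $N=2$. Their Corollary~2.5 covers approximate solutions, with a tolerance that is defined through differences of the unknown transport distances. \citet{tskn} obtain an analogous result for the uniform distribution on~$\{0,1\}^d$, together with a pseudo-polynomial approximation algorithm for two atoms. These results exclude a running time that is polynomial in~$\log(1/\varepsilon)$. They do not locate the true complexity between $\poly(\log(1/\varepsilon))$ and $\poly(1/\varepsilon)$, and they do not distinguish two atoms from many.

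The same gap exists for the underlying volume problem. The volume of a hypercube cut by one halfspace is \#P-hard to compute \citep{df}, also to within an exponentially small error \citep{hkw}. Deterministic approximation schemes are due to \citet{lishi} and \citet{ak}. The latter handle $m$ halfspaces with non-negative normals in time $\mc O((d^2/\varepsilon)^{m+1}dm\log m)$, and \citet{gunluk} treats a fixed number of separable monotone convex constraints. These schemes control the relative error, which is more than we need, but their running times are powers of~$1/\varepsilon$.

This paper closes the gap. Writing $\varepsilon=2^{-L}$ and suppressing factors polynomial in $L$ and the input length, we obtain the following results for the uniform measure on~$[0,1]^d$.
\begin{enumerate}[label=\roman*.]
\item For every $p\ge1$, the exponential time hypothesis implies that the problem requires time $2^{\Omega(\sqrt{L\min\{N,L\}})}$ (Theorem~\ref{thm:lower}). For two atoms the same reduction proves \#P-hardness at the explicit accuracy $2^{-d^\theta}$ for any $\theta>0$, which strengthens the theorem of \citet{tsk} unconditionally.
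\item The volume of a hypercube cut by $m$ arbitrary halfspaces can be computed to within~$2^{-L}$ in deterministic time $2^{\mc O(\sqrt{mL}+m)}$ (Theorem~\ref{thm:volume}). To our knowledge, a running time of $\varepsilon^{-o(1)}$ is new even for $m=1$.
\item For $p=2$ the transport problem can be solved in deterministic time $2^{\mc O(\sqrt{NL}+N)}$ (Theorem~\ref{thm:upper}). Together with sampling for $N>L$, this matches the lower bound for all $N$ and $L$, up to a constant factor in the exponent. For fixed $N\ge2$, an accuracy of $d^{-\mc O(\log d)}$ is attainable in polynomial time, while under the same hypothesis $d^{-\omega(\log d)}$ is not.
\end{enumerate}
For $p\ne2$ and $N=o(L)$ we do not know whether the lower bound is attained. We also stress that the constants in the exponents of our algorithms are large, so that these are not practical methods.

Section~\ref{sec:hard} proves the lower bound, Section~\ref{sec:volume} develops the volume algorithm, and Section~\ref{sec:solve} applies it to optimal transport. Two standard subroutines are described in the appendix.

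\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\Delta^N$ for the probability simplex. The vectors $\bm e_j$ form the standard basis, $\bm 1$ is the all-ones vector, and $1_{\mc E}$ is the indicator of a set or statement~$\mc E$. For $\bm\alpha\in\Z_+^m$ we put $|\bm\alpha|=\sum_j\alpha_j$ and $\bm u^{\bm\alpha}=\prod_ju_j^{\alpha_j}$. For $\bm A\in\R^{m\times d}$ and $\bm b\in\R^m$ we set $P(\bm A,\bm b)=\{\bm x\in[0,1]^d:\bm A\bm x\le\bm b\}$. Running times count bit operations, and randomized algorithms must succeed with probability at least~$2/3$.

\section{Hardness of Approximating Optimal Transport Distances}\label{sec:hard}
Throughout the paper $\mu$ is the Lebesgue measure on~$[0,1]^d$, the cost is $c(\bm x,\bm y)=\|\bm x-\bm y\|^p$ for a fixed $p\ge1$, and $\nu=\sum_{j=1}^N\nu_j\delta_{\bm y_j}$. With $\Pi(\mu,\nu)$ denoting the set of couplings, the quantity of interest is
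\[
W_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\EE_{(\bm x,\bm y)\sim\pi}[c(\bm x,\bm y)].
\]
An \emph{instance} consists of rational atoms $\bm y_1,\dots,\bm y_N\in[0,1]^d$, a rational vector $\bm\nu\in\Delta^N$ and a \emph{precision} $L\in\mathbb N$. Its \emph{size}~$S$ is $L$ plus the bit length of the atoms and of~$\bm\nu$. To \emph{solve} it means to output a rational number within~$2^{-L}$ of $W_c(\mu,\nu)$. We abbreviate $c_j(\bm x)=c(\bm x,\bm y_j)$ and recall some standard facts.

\begin{proposition}[Semi-discrete duality]\label{prop:dual}
We have
\begin{equation}\label{eq:dual}
W_c(\mu,\nu)=\max_{\bm\phi\in\R^N}\ \bm\nu^\top\bm\phi-\EE_{\bm x\sim\mu}\Big[\max_{j\in[N]}\{\phi_j-c_j(\bm x)\}\Big],
\end{equation}
and a maximizer exists in $[-d^{p/2},0]^N$. This remains true for any other probability measure on~$[0,1]^d$ in place of~$\mu$. Let $\mc X_j(\bm\phi)$ be the set of $\bm x\in[0,1]^d$ at which $j$ attains the inner maximum. If the atoms are distinct and if $d\ge2$ or $p=2$, then these cells overlap only in $\mu$-null sets, and the objective in~\eqref{eq:dual} is differentiable with partial derivatives $\nu_j-\mu(\mc X_j(\bm\phi))$.
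\end{proposition}
\begin{proof}
With a supremum, \eqref{eq:dual} is Kantorovich duality; see \citet[Lemma~3.1]{tsk}. Adding a multiple of $\bm 1$ to~$\bm\phi$ does not change the objective, so we may assume $\max_j\phi_j=0$. Since $0\le c_j\le d^{p/2}$ on the cube, raising an entry below $-d^{p/2}$ to $-d^{p/2}$ leaves the inner maximum unchanged. Attainment follows by compactness. For $i\ne j$, the function $c_i-c_j$ is non-constant. It is affine if $p=2$, and it is analytic on the connected set $\R^d\setminus\{\bm y_i,\bm y_j\}$ if $d\ge2$. Its level sets are therefore null, and the last claim follows by dominated convergence.
\end{proof}

The exponential time hypothesis (ETH) of \citet{ip} asserts that, for some $\epsilon>0$, no deterministic algorithm decides 3-SAT on $n$ variables in time~$\mc O(2^{\epsilon n})$. The randomized ETH asserts the same for randomized algorithms. To obtain a lower bound in every regime of the two parameters, we let the number of atoms be a prescribed function of the precision. We call $N:\mathbb N\to\{2,3,\dots\}$ \emph{admissible} if $N(L)$ is computable in time $\poly(L)$ and $N(L)\le N(L+1)\le2N(L)$ for all~$L$. Examples are $N(L)=2$, $N(L)=1+\lceil\sqrt L\rceil$ and $N(L)=1+L$.

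\begin{theorem}[Lower bound]\label{thm:lower}
Fix $p\ge1$ and assume ETH. There is $\alpha>0$ such that, for every admissible function $N(\cdot)$, no deterministic algorithm solves all instances with precision~$L$ and at most $N(L)$ atoms in time
\[
2^{\alpha\sqrt{L\min\{N(L),L\}}}\,\poly(S).
\]
Under the randomized ETH, the same holds for randomized algorithms.
\end{theorem}

We reduce from counting the satisfying assignments of a \emph{sparse} formula. This is a CNF formula in which every clause has one to three literals on distinct variables and every variable occurs in one to three clauses. Any 3-CNF formula becomes sparse if we give each occurrence of a variable its own copy and link the copies by a cycle of implications \citep{tovey}. The size grows by a constant factor, and the number~$\#F$ of satisfying assignments is preserved. Hence, computing $\#F$ for sparse~$F$ is \#P-hard \citep{valiant}. Moreover, by the sparsification lemma of \citet{ipz}, ETH yields a constant $\epsilon_0>0$ such that satisfiability of sparse formulas with $n$ \emph{clauses} cannot be decided in time $\mc O(2^{\epsilon_0n})$. The randomized ETH has the analogous consequence.

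The first lemma spreads a formula over $m$ inequalities whose coefficients have only $\mc O(n/m)$ bits. It combines the digit encoding familiar from subset sum \citep{karp} with a finite difference identity of the kind used for box splines \citep{boxsplines}. The idea of extracting a signed count of vertices from volumes goes back to \citet{df}.

\begin{lemma}[Counting with volumes]\label{lem:count}
There is an absolute constant~$C$ with the following property. Let $F$ be a sparse formula with $n$ clauses, let $m\in[n]$, and set $k=\lceil n/m\rceil$. In time $(30k)^m\poly(n)$ we can construct a matrix $\bm A\in\Z_+^{m\times d}$ with $2\le d\le14n$, a set $\mc B$ of at most $(30k)^m$ positive rational vectors of bit length $\poly(n)$, and integers $\lambda_{\bm b}$ such that
\begin{equation}\label{eq:count}
\#F=\sum_{\bm b\in\mc B}\lambda_{\bm b}\Vol(P(\bm A,\bm b))\qquad\text{and}\qquad\sum_{\bm b\in\mc B}|\lambda_{\bm b}|\le2^{Ckn}.
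\end{equation}
If $\bm a_j^\top$ is the $j$-th row of~$\bm A$ and $\bm b\in\mc B$, then the points $\bm y_j=2b_j\bm a_j/\|\bm a_j\|^2$, $j\in[m]$, are distinct, belong to~$[0,1]^d$ and satisfy $\|\bm y_j\|_\infty\ge2^{-Ckn}$.
\end{lemma}
\begin{proof}
Partition the clauses into non-empty groups $G_1,\dots,G_m$ of size at most~$k$, and let $n_{jv}\in\{0,1,2,3\}$ count the clauses of~$G_j$ that contain the variable~$v$. The \emph{objects} of group~$j$ are its clauses and the pairs $(v,\beta)$ with $n_{jv}>0$ and $\beta\in\{0,1\}$. A group has at most $7k$ objects, and an object belongs to at most three groups. With $K=21k$, greedy coloring thus assigns to each object a position $\pos(\cdot)\in\{0,\dots,K-1\}$ such that the objects of any one group have distinct positions.

We set $\bm A=\bm B\operatorname{diag}(\bm w)$, where the columns of~$\bm B$ and their weights are of three types.
\begin{itemize}
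\item For each pair $(v,\beta)$ there is a column $(n_{1v},\dots,n_{mv})^\top$ of weight $16^{\pos(v,\beta)}$.
\item For each clause $\gamma\in G_j$ and each assignment $\sigma$ to its variables that satisfies it, there is a column $\bm e_j$ of weight $16^{\pos(\gamma)}+\sum_{v\in\gamma}16^{\pos(v,1-\sigma_v)}$.
\item For each $j\in[m]$ there is a dummy column $\bm e_j$ of weight $M=2\cdot16^K$.
\end{itemize}
There are $d\le6n+7n+m\le14n$ columns, and each row of $\bm B$ sums to at most $6k+7k+1\le14k$. Define $\bm t\in\Z^m$ by
\[
t_j=\sum_{\gamma\in G_j}16^{\pos(\gamma)}+\sum_{v,\beta}n_{jv}16^{\pos(v,\beta)},\qquad\text{so that}\qquad1\le t_j<16^K.
\]
Consider the system $\bm A\bm z=\bm t$ in $\bm z\in\{0,1\}^d$. The dummy entries of any solution vanish. The other columns contribute at most $3+3\cdot4=15$ to each hexadecimal digit of each row, so no carries occur. The digit at $\pos(\gamma)$ states that exactly one assignment $\sigma^\gamma$ is selected for the clause~$\gamma$. If $n_{jv}>0$, then the digit of row~$j$ at $\pos(v,\beta)$ states that
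\[
n_{jv}z_{(v,\beta)}+|\{\gamma\in G_j:v\in\gamma,\ \sigma^\gamma_v\ne\beta\}|=n_{jv}.
\]
Thus, all clauses containing $v$ give it the value $\beta$ if $z_{(v,\beta)}=1$, and the value $1-\beta$ otherwise. It follows that the solutions correspond bijectively to the satisfying assignments of~$F$. They all have the same number $n_0$ of ones, namely one per clause and one per variable.

Write $V(\bm b)=\Vol(P(\bm A,\bm b))$ and $h=1/(56k)$. For almost every $\bm u\in\R^d$ we have
\[
\prod_{i=1}^d\big(1_{[0,w_i]}-1_{[h,w_i+h]}\big)(u_i)=\prod_{i=1}^d\big(1_{[0,h]}-1_{[w_i,w_i+h]}\big)(u_i).
\]
Expanding both products and integrating over $\{\bm u:\bm B\bm u\le\bm b\}$ gives
\[
\Big(\prod_{i=1}^dw_i\Big)\sum_{\bm z\in\{0,1\}^d}(-1)^{|\bm z|}V(\bm b-h\bm B\bm z)=\sum_{\bm z\in\{0,1\}^d}(-1)^{|\bm z|}\Vol\{\bm u\in[0,h]^d:\bm A\bm z+\bm B\bm u\le\bm b\}.
\]
Choose $\bm b=\bm t+\frac12\bm 1-\bm s$ with $\bm s\in\{0,1\}^m$. As $\bm A\bm z$ is integral and $\bm B\bm u\in[0,\frac14]^m$, the volume on the right equals $h^d1_{\bm A\bm z\le\bm t-\bm s}$. In addition, $\sum_{\bm s}(-1)^{|\bm s|}1_{\bm A\bm z\le\bm t-\bm s}=1_{\bm A\bm z=\bm t}$. We conclude that
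\begin{equation}\label{eq:difference}
\#F=(-1)^{n_0}h^{-d}\Big(\prod_{i=1}^dw_i\Big)\sum_{\bm s\in\{0,1\}^m}\ \sum_{\bm z\in\{0,1\}^d}(-1)^{|\bm s|+|\bm z|}\,V\big(\bm t+\tfrac12\bm 1-\bm s-h\bm B\bm z\big).
\end{equation}
The inner sum has $2^d$ terms, but $\bm B\bm z$ takes values only in $\{0,\dots,14k\}^m$. The signed multiplicities of these values are the coefficients of the $m$-variate polynomial $\prod_i(1-\bm\zeta^{\bm B\bm e_i})$, which we can expand factor by factor in time $(14k+1)^m\poly(n)$. Collecting terms turns~\eqref{eq:difference} into~\eqref{eq:count}, with $|\mc B|\le2^m(14k+1)^m\le(30k)^m$ and $\sum_{\bm b}|\lambda_{\bm b}|\le2^{d+m}(56kM)^d=2^{\mc O(kn)}$.

Finally, every $\bm b\in\mc B$ satisfies $1/4\le b_j\le M/2$, and $\|\bm a_j\|_\infty=M$. Hence $\bm y_j\ge\bm 0$ and $1/(2dM)\le\|\bm y_j\|_\infty\le1$. The points are distinct because only $\bm y_j$ is non-zero in the $j$-th dummy coordinate.
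\end{proof}

\citet[Lemma~2.4]{tsk} observe that minimizing the transport distance over the probabilities of two atoms reveals the volume of a Voronoi cell. The next lemma extends this observation to any number of atoms and shows that only a constant factor is lost in the number of digits. Its proof controls the dual potentials by isoperimetry, in the spirit of \citet{kmt}. We use the following inequality \citep{ls}: any two disjoint non-empty compact sets $S_1,S_2\subseteq[0,1]^d$ satisfy
\begin{equation}\label{eq:iso}
1-\mu(S_1)-\mu(S_2)\ge d^{-1/2}\operatorname{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}.
\end{equation}

\begin{lemma}[Volumes from transport distances]\label{lem:voronoi}
Let $d\ge2$ and $N=m+1\ge2$, and let $\bm y_1,\dots,\bm y_N\in[0,1]^d$ be distinct rational points with $\bm y_N=\bm 0$. Let $\ell\in\mathbb N$ be such that $\delta=2^{-\ell}$ is at most $\min\{1/8,1/p,1/d,1/N\}$ and at most $\min_{j\in[m]}\|\bm y_j\|_\infty$. Then $V=\mu(\mc X_N(\bm 0))$ can be computed to within~$\delta$ in deterministic time polynomial in $\ell$ and the bit length of the atoms, using an oracle that solves instances with these atoms and with precision $\mc O(p\ell)$.
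\end{lemma}
\begin{proof}
Write $W(\bm\nu)=W_c(\mu,\nu)$. This function takes values in $[0,d^{p/2}]$. By~\eqref{eq:dual} it is convex, and every dual maximizer is a subgradient. Its minimum over~$\Delta^N$ is $W^\star=\EE_{\bm x\sim\mu}[\min_jc_j(\bm x)]$ and is attained at the vector $\bm\nu^\star$ with entries $\mu(\mc X_j(\bm 0))$.

We first show that near-minimizers determine~$V$, in the sense that
\begin{equation}\label{eq:growth}
|\nu_N-V|\ge\delta\quad\Longrightarrow\quad W(\bm\nu)\ge W^\star+\delta^{5p+2}.
\end{equation}
For $j\in[m]$, the affine function $\|\bm x\|^2-\|\bm x-\bm y_j\|^2$ has a coefficient of at least $2\delta$. Its absolute value is thus below $\delta^2/(2m)$ on a set of measure at most $\delta/(2m)$. Outside the union~$\mc N$ of these $m$ sets, the inequality $|s^p-t^p|\ge|s-t|^p$ for $s,t\ge0$ gives
\[
|c_N(\bm x)-c_j(\bm x)|\ge\Big(\frac{\delta^2}{4m\sqrt d}\Big)^p\ge\delta^{5p}\qquad\forall j\in[m].
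\]
Under any coupling, exactly one of the events $\bm x\in\mc X_N(\bm 0)$ and $\bm y=\bm y_N$ occurs with probability at least $|\nu_N-V|\ge\delta$. Whenever this happens, the non-negative excess $c(\bm x,\bm y)-\min_jc_j(\bm x)$ equals $|c_N(\bm x)-c_j(\bm x)|$ for some $j\in[m]$. As $\mu(\mc N)\le\delta/2$, the expected excess is at least $\delta^{5p+1}/2$. This proves~\eqref{eq:growth}.

Next, let $\bm\nu,\bm\nu'\in\Delta^N$ have all entries at least $\beta>0$, and let $\bm\phi,\bm\phi'$ be corresponding maximizers of~\eqref{eq:dual}. We claim that
\begin{equation}\label{eq:stable}
\omega:=\max_j(\phi'_j-\phi_j)-\min_j(\phi'_j-\phi_j)\le2mp\,d^{p/2}\,\|\bm\nu'-\bm\nu\|_1/\beta.
\end{equation}
Suppose that $\omega>0$. The sorted entries of $\bm\phi'-\bm\phi$ have a gap of length at least $\omega/m$. Let $J$ be the set of indices above the gap, put $g=\max_{j\in J}(\phi_j-c_j)-\max_{j\notin J}(\phi_j-c_j)$, and define $g'$ likewise from~$\bm\phi'$. Then $g'\ge g+\omega/m$. The first-order conditions from Proposition~\ref{prop:dual} yield $\mu(g\ge0)=\sum_{j\in J}\nu_j$ and $\mu(g>-\omega/m)\le\mu(g'>0)=\sum_{j\in J}\nu'_j$. Hence the subsets $S_1=\{g\ge0\}$ and $S_2=\{g\le-\omega/m\}$ of the cube have measure at least~$\beta$ each, and the rest of the cube has measure at most $\|\bm\nu'-\bm\nu\|_1$. Since $g$ is $2p\,d^{(p-1)/2}$-Lipschitz on the cube, \eqref{eq:iso} implies~\eqref{eq:stable}.

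Now set
\[
\eta=\delta^{5\lceil p\rceil+4},\qquad\beta=\eta\,\delta^{\lceil p\rceil+2},\qquad h=\beta^2\delta^2,\qquad\varepsilon=h\eta/8,
\]
so that $2N\beta d^{p/2}\le\eta$ and $\log_2(1/\varepsilon)=\mc O(p\ell)$. We minimize $W$ over $\mc K=\{\bm\nu\in\Delta^N:\bm\nu\ge2\beta\bm 1\}$ in the coordinates $\nu_1,\dots,\nu_m$. The point $(1-2N\beta)\bm\nu^\star+2\beta\bm 1$ shows that $\min_{\mc K}W\le W^\star+\eta$. For $\bm\nu\in\mc K$, $j\in[m]$ and $\bm\nu'=\bm\nu+h(\bm e_j-\bm e_N)\ge\beta\bm 1$, the subgradient inequalities give
\[
\phi_j-\phi_N\le\frac{W(\bm\nu')-W(\bm\nu)}h\le\phi'_j-\phi'_N.
\]
By~\eqref{eq:stable}, evaluating this quotient with an oracle of accuracy~$\varepsilon$ yields $\phi_j-\phi_N$ up to an error of $4mp\,d^{p/2}h/\beta+2\varepsilon/h\le\eta/2$. As $\mc K$ has $1$-norm diameter at most~$2$, we obtain the inexact oracle required by Lemma~\ref{lem:ellipsoid}. That lemma produces $\bm\nu$ with $W(\bm\nu)\le W^\star+5\eta<W^\star+\delta^{5p+2}$, and~\eqref{eq:growth} shows that $|\nu_N-V|<\delta$.
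\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the points of Lemma~\ref{lem:count}, the inequality $\|\bm x\|\le\|\bm x-\bm y_j\|$ is equivalent to $\bm a_j^\top\bm x\le b_j$. After adding the atom $\bm y_{m+1}=\bm 0$ we thus have $P(\bm A,\bm b)=\mc X_{m+1}(\bm 0)$. Apply Lemma~\ref{lem:voronoi} with $\ell$ a sufficiently large multiple of~$kn$. The resulting error in~\eqref{eq:count} is below~$1/2$, so rounding recovers~$\#F$. As $k\le2n/m$, there is a constant $C_p$ for which the following holds.
\begin{enumerate}[label=(R)]
\item For any $m\in[n]$, the number $\#F$ can be computed in time $(60n/m)^m\poly(n)$ with an oracle for instances that have $m+1$ atoms, size $\poly(n)$ and precision at most $C_pn^2/m$.
\end{enumerate}
Choose a rational $\theta\in(0,1)$ with $\theta\log_2(60/\theta)\le\epsilon_0/3$. Then $(60n/m)^m\le2^{\epsilon_0n/3}$ whenever $m\le\theta n$. Choose an integer $D\ge2$ with $\min\{D^2,D\theta\}\ge2C_p$, and set $\alpha=\epsilon_0/(6D)$.

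Suppose that an algorithm as in the theorem exists, and write $E(L)=\sqrt{L\min\{N(L),L\}}$. Given a sparse formula with $n\ge1/\theta$ clauses, let $L$ be the least integer with $E(L)\ge Dn$. From $\sqrt L\le E(L)\le L$ we get $Dn\le L\le D^2n^2$, and admissibility gives $E(L)\le2E(L-1)\le2Dn$. For $m=\min\{N(L)-1,\lfloor\theta n\rfloor\}$ we have
\[
Lm\ge\min\{LN(L)/2,\ L\theta n/2\}\ge\tfrac12\min\{D^2,D\theta\}\,n^2\ge C_pn^2.
\]
The algorithm, run at precision~$L$, can therefore answer all queries in~(R). This decides satisfiability in time $2^{\epsilon_0n/3}\,2^{2\alpha Dn}\poly(n)=2^{2\epsilon_0n/3}\poly(n)$, which contradicts the choice of~$\epsilon_0$. If the algorithm is randomized, we answer each query with the median of $\mc O(n)$ independent runs and use a union bound.
\end{proof}

\begin{corollary}[Explicit accuracies for two atoms]\label{cor:two}
Fix $p\ge1$ and let $N=2$.
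\begin{enumerate}[label=(\roman*)]
\item For every $\theta>0$, computing $W_c(\mu,\nu)$ to within $2^{-d^\theta}$ is \#P-hard.
\item If ETH holds and $\lambda(d)\to\infty$, then no deterministic polynomial-time algorithm computes $W_c(\mu,\nu)$ to within $d^{-\lambda(d)\log_2d}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use (R) with $m=1$, and append zero columns to~$\bm A$ to reach any dimension $d$ with $14n\le d\le2^n$. The volumes do not change, and the condition $\delta\le1/d$ of Lemma~\ref{lem:voronoi} still holds. The reduction now takes time $\poly(d)$, and precision $C_pn^2$ remains sufficient. For~(i), let $d$ be a large enough power of~$n$. For~(ii), let $d=\lceil2^{\epsilon n}\rceil$ with a fixed small $\epsilon>0$. Then $\lambda(d)(\log_2d)^2\ge C_pn^2$ for large~$n$, and the total time $\poly(d)$ is $\mc O(2^{\epsilon_0n})$ if $\epsilon$ is small enough.
\end{proof}

\section{Volumes of Truncated Hypercubes}\label{sec:volume}
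We now show that the trade-off between the number of constraints and the precision in Lemma~\ref{lem:count} reflects the true difficulty of the volume problem.

\begin{theorem}[Volume computation]\label{thm:volume}
Given $\bm A\in\Q^{m\times d}$, $\bm b\in\Q^m$ and $L\in\mathbb N$, the volume of $P(\bm A,\bm b)$ can be computed deterministically to within $2^{-L}$ in time $2^{\mc O(\sqrt{mL}+m)}\poly(S)$, where $S$ is $L$ plus the bit length of $(\bm A,\bm b)$.
\end{theorem}

Set $k=\max\{k_0,\lceil\sqrt{L/m}\rceil\}$, where $k_0\ge400$ is an absolute integer constant to be fixed later. It suffices to reach accuracy $2^{-L}$ in time $2^{\mc O(km)}\poly(S)$. We call a quantity \emph{negligible} if its absolute value is at most $2^{\mc O(km)}e^{-k^2m}$. The constants hidden in $\mc O(km)$ are absolute and do not depend on~$k_0$.

The algorithm singles out $\mc O(km)$ dominant coordinates and integrates over them exactly. It represents the contribution of all other coordinates by $2^{\mc O(km)}$ Fourier frequencies. Separating large from small weights is a standard device for halfspaces \citep{servedio}, and \citet{dks} exploit the small effective support of the Fourier transform for other sums of independent random vectors.

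\subsection{Balancing the Columns}
After a change of~$\bm b$, the volume is the probability that $\bm A\bm x\le\bm b$, where from now on the $x_i$ are independent and uniform on $[-\frac12,\frac12]$. Zero rows are trivial to handle, and we scale all other rows to have $\infty$-norm~$1$. Each entry of $\bm A\bm x$ then has a density bounded by~$1$. Let $J=4km+1$ and $\eta=2^{-L-1}/(mJ)$, and append $J$ copies of the column $\eta\bm e_j$ for every $j\in[m]$. This moves each entry of $\bm A\bm x$ by at most $J\eta/2$, so it changes the probability by at most $mJ\eta=2^{-L-1}$. We denote the columns of the enlarged matrix by $\bm a_1,\dots,\bm a_d$ and the new probability by~$V$.

The following lemma is a finite version of the reweighting procedure of \citet[Theorem~2]{cohen}.

\begin{lemma}[Balancing]\label{lem:balance}
In polynomial time we can compute positive integers $q_1,\dots,q_d$ and an invertible matrix $\bm T\in\Q^{m\times m}$ such that the vectors $\bm v_i=\bm T\bm a_i/q_i$, the matrix $\bm\Sigma=\sum_i\bm v_i\bm v_i^\top$ and the set $H=\{i:q_i>1\}$ satisfy
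\[
\tfrac14\bm I\preceq\bm\Sigma\preceq\bm I,\qquad\tau_i:=\bm v_i^\top\bm\Sigma^{-1}\bm v_i\le1/k\quad\forall i\in[d],\qquad|H|\le4km.
\]
\end{lemma}
\begin{proof}
Start with $\bm T=\bm I$ and all $q_i=1$. As long as some $\tau_i$ exceeds $1/k$, double the corresponding~$q_i$. Such a step decreases $\bm\Sigma$ in the semidefinite order. Hence $\tau_i$ drops by a factor of at most~$4$, and no other $\tau_{i'}$ decreases. At all times, every $i\in H$ thus satisfies $\tau_i>1/(4k)$. Since $\sum_i\tau_i=m$, we have $|H|\le4km$. In particular, one copy of each $\eta\bm e_j$ is never rescaled, so $\det\bm\Sigma\ge\eta^{2m}$ throughout. Each step multiplies $\det\bm\Sigma$ by $1-\frac34\tau_i\le1-\frac3{4k}$, and therefore the process stops after polynomially many steps. Finally, diagonalize $\bm\Sigma$ by rational symmetric Gaussian elimination, and rescale the coordinates by powers of~$2$ to bring the diagonal into $[\frac14,1]$. This defines~$\bm T$ and leaves the $\tau_i$ unchanged.
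\end{proof}

Define $\mc C=\{\bm u\in\R^m:\bm T^{-1}\bm u\le\bm b\}$ and
\[
\bm X=\sum_{i\in H}x_i\bm v_i,\qquad\bm Y=\sum_{i\notin H}x_i\bm v_i,\qquad G(\bm u)=\PP\Big[\bm u+\sum_{i\in H}q_ix_i\bm v_i\in\mc C\Big],
\]
so that $V=\EE[G(\bm Y)]$. The vector $\bm Y$ need not have a density, but $\bm X+\bm Y$ has one, which we denote by~$f$. It is the smoothness of~$f$ that matters.

\begin{lemma}[Smoothing error]\label{lem:smooth}
For every integrable function $\kappa:\R^m\to\R$ we have
\[
\Big|V-\int_{\R^m}G(\bm u)\,\EE[\kappa(\bm u-\bm Y)]\,\diff\bm u\Big|\le\|f-f*\kappa\|_{L^1}.
\]
\end{lemma}
\begin{proof}
As $q_i$ is an integer, $q_ix_i$ has the law of $x_i+\zeta_i$, where $\zeta_i$ is an independent variable that is uniform on the $q_i$ points $-\frac{q_i-1}2,-\frac{q_i-3}2,\dots,\frac{q_i-1}2$. Hence $G(\bm u)=\EE[G_0(\bm u+\bm X)]$ with $G_0(\bm u)=\PP[\bm u+\sum_{i\in H}\zeta_i\bm v_i\in\mc C]\in[0,1]$. By Fubini's theorem, the two terms on the left equal $\int G_0f$ and $\int G_0\,(f*\kappa)$.
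\end{proof}

\subsection{Selecting the Frequencies}
We use the convention $\hat f(\bm s)=\int e^{\mathrm i\bm s^\top\bm u}f(\bm u)\,\diff\bm u$ and measure the decay of $\hat f$ through
\[
\rho(\bm s)=\Big(\sum_{i=1}^d\ln\big(1+(\bm v_i^\top\bm s)^2\big)\Big)^{1/2}.
\]
The geometric Brascamp--Lieb inequality \citep{ball} states that if unit vectors $\bm\theta_i\in\R^m$ and weights $\tau_i>0$ satisfy $\sum_i\tau_i\bm\theta_i\bm\theta_i^\top=\bm I$, then
\begin{equation}\label{eq:bl}
\int_{\R^m}\prod_if_i(\bm\theta_i^\top\bm s)^{\tau_i}\,\diff\bm s\le\prod_i\Big(\int_\R f_i\Big)^{\tau_i}
\end{equation}
for all non-negative integrable~$f_i$. \citet{ball} applies it to Fourier integrals for sections of the cube, and \citet{br} use it to estimate volumes within a factor exponential in the number of constraints. Here it serves to count frequencies.

\begin{lemma}[Fourier decay]\label{lem:decay}
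The following hold.
\begin{enumerate}[label=(\roman*)]
\item The function $\rho$ is even, $1$-Lipschitz and non-decreasing along rays from the origin.
\item We have $|\hat f(\bm s)|\le e^{-\rho(\bm s)^2/80}$ for all $\bm s\in\R^m$.
\item We have $\int_{\R^m}e^{-\rho(\bm s)^2/k}\,\diff\bm s\le(2\pi\sqrt k)^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\chi(a)=\sqrt{\ln(1+a^2)}$ satisfies $\chi(a)^2\ge a^2/(1+a^2)$, which gives $|\chi'(a)|\le1$ for $a\ne0$. As $\rho(\bm s)$ is the norm of the vector with entries $\chi(\bm v_i^\top\bm s)$, we get $|\rho(\bm s)-\rho(\bm s')|^2\le(\bm s-\bm s')^\top\bm\Sigma(\bm s-\bm s')\le\|\bm s-\bm s'\|^2$. The other claims in~(i) are clear.

For~(ii), note that $|\sin(\pi a)/(\pi a)|\le(1+a^2)^{-1/2}$. This is immediate for $|a|\ge1$, while for $|a|\le1$ Euler's product bounds the left side by $1-a^2$. Using $4\pi^2\le40$ and Bernoulli's inequality, we find
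\[
|\hat f(\bm s)|=\prod_i\left|\frac{\sin(\bm v_i^\top\bm s/2)}{\bm v_i^\top\bm s/2}\right|\le\prod_i\Big(1+\frac{(\bm v_i^\top\bm s)^2}{40}\Big)^{-1/2}\le\prod_i\big(1+(\bm v_i^\top\bm s)^2\big)^{-1/80}.
\]

For~(iii), discard any zero columns and substitute $\bm s=\bm\Sigma^{-1/2}\bm s'$, which has Jacobian at most~$2^m$. Then $\bm v_i^\top\bm s=\sqrt{\tau_i}\,\bm\theta_i^\top\bm s'$ for unit vectors with $\sum_i\tau_i\bm\theta_i\bm\theta_i^\top=\bm I$. Since $k\tau_i\le1$, Bernoulli's inequality gives $(1+\tau_ia^2)^{-1/k}\le(1+a^2/k)^{-\tau_i}$. The claim follows from~\eqref{eq:bl} with $f_i(a)=(1+a^2/k)^{-1}$, because $\int f_i=\pi\sqrt k$ and $\sum_i\tau_i=m$.
\end{proof}

Let $r=20k\sqrt m$ and $\mc Q=[-\frac12,\frac12]^m$. Call two points of $\Z^m$ adjacent if their $\infty$-norm distance is~$1$, and let $\mc F$ be the connected component of the origin in
\begin{equation}\label{eq:freq}
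\Big\{\bm t\in\Z^m:\prod_i\big(1+(\bm v_i^\top\bm t)^2\big)\le4^{r^2}\Big\}=\big\{\bm t\in\Z^m:\rho(\bm t)\le r\sqrt{\ln4}\big\}.
\end{equation}

\begin{lemma}[Frequency set]\label{lem:freq}
The set $\mc F$ is symmetric and contains every $\bm t\in\Z^m$ with $\rho(\bm t)\le r$. It has $2^{\mc O(km)}$ elements, each of norm at most $\sqrt m\,|\mc F|$, and it can be listed in time $2^{\mc O(km)}\poly(S)$.
\end{lemma}
\begin{proof}
Let $\rho(\bm t)\le r$. Rounding the points of the segment from $\bm 0$ to~$\bm t$ coordinatewise yields a path of adjacent lattice points. By Lemma~\ref{lem:decay}\,(i), we have $\rho\le r+\sqrt m/2\le r\sqrt{\ln4}$ along this path, so $\bm t\in\mc F$. The same lemma shows that $\rho\le2r$ on $\mc F+\mc Q$. Part~(iii) then gives $|\mc F|\le\Vol\{\rho\le2r\}\le e^{4r^2/k}(2\pi\sqrt k)^m=2^{\mc O(km)}$. Symmetry holds because $\rho$ is even, and the norm bound holds because $\mc F$ is connected. As $r^2$ is an integer, membership in~\eqref{eq:freq} is a comparison of rational numbers. Breadth-first search lists $\mc F$ with at most $3^m|\mc F|$ such comparisons.
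\end{proof}

\subsection{A Polynomial Kernel}
Let $\bm g$ be a standard Gaussian vector in~$\R^m$, independent of~$\bm x$, and let $\bm\xi$ be the sum of $\bm g$ and an independent uniform point of~$\mc Q$. The bound $\EE[e^{ax_i}]\le e^{a^2/24}$ implies $\EE[e^{\bm s^\top\bm\xi}]\le e^{13\|\bm s\|^2/24}$. As $\bm\Sigma\preceq\bm I$, it also implies for $\bm U\in\{\bm Y,\bm X+\bm Y\}$ that
\begin{equation}\label{eq:subgauss}
\EE\big[e^{4\|\bm U\|^2}\big]=\EE\big[e^{\sqrt8\,\bm g^\top\bm U}\big]\le\EE\big[e^{\|\bm g\|^2/3}\big]=3^{m/2}.
\end{equation}
Together with $\EE[e^{\|\bm g\|^2/4}]=2^{m/2}$ and Markov's inequality, this gives the negligible bounds
\begin{equation}\label{eq:tails}
\PP[\|\bm U\|>r/4]\le3^{m/2}e^{-r^2/4}\qquad\text{and}\qquad\PP[\|\bm g\|>r/4]\le2^{m/2}e^{-r^2/64}.
\end{equation}

We apply Lemma~\ref{lem:smooth} to the kernel whose Fourier transform is $\hat\kappa(\bm s)=\PP[\bm s-\bm g\in\mc F+\mc Q]$. This is the sum over $\bm t\in\mc F$ of the densities of $\bm t+\bm\xi$. Fourier inversion and the symmetry of~$\mc F$ yield
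\begin{equation}\label{eq:kernel}
\kappa(\bm u)=\frac{\varphi(\bm u)}{(2\pi)^m}\sum_{\bm t\in\mc F}\cos(\bm t^\top\bm u),\qquad\varphi(\bm u)=\EE[\cos(\bm\xi^\top\bm u)]=e^{-\|\bm u\|^2/2}\prod_{j=1}^m\frac{\sin(u_j/2)}{u_j/2}.
\end{equation}
Note that $|\kappa|$ is at most $|\mc F|$ times the density of~$\bm g$.

Let $\mc R$ be the union of the cubes $\bm z+\mc Q$ over all $\bm z\in\Z^m$ with $\|\bm z\|\le r$. It contains the centered ball of radius~$r/2$ and lies in the one of radius $2r=40k\sqrt m$. The number of cubes is thus $\Vol(\mc R)=(\mc O(k))^m$, and their centers can be listed by choosing one coordinate at a time. Since $\|\bm Y\|\le\sqrt d$, we have $|\bm t^\top(\bm u-\bm Y)|\le\Theta:=\sqrt m\,|\mc F|\,(2r+\sqrt d)$ for all $\bm t\in\mc F$ and $\bm u\in\mc R$. Set $n=17r^2$, and fix an integer $D\ge8\Theta+k^2m$ with $D\le2^{\mc O(km)}d$. Let $\varphi_n$ be the Taylor polynomial of~$\varphi$ at the origin containing all terms of total degree below~$2n$, and let $\cos_D$ be that of the cosine containing all terms of degree below~$D$. Both have rational coefficients. Our estimate of~$V$ is
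\begin{equation}\label{eq:estimate}
\widehat V=\frac1{(2\pi)^m}\sum_{\bm t\in\mc F}\int_{\mc R}G(\bm u)\,\EE\big[\varphi_n(\bm u-\bm Y)\cos_D\big(\bm t^\top(\bm u-\bm Y)\big)\big]\,\diff\bm u.
\end{equation}

\begin{proposition}[Approximation error]\label{prop:error}
The difference $V-\widehat V$ is negligible.
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{eq:pointwise}
|\hat f(\bm s)|\,(1-\hat\kappa(\bm s))\le2^{m/2}e^{-k^2m}e^{-\rho(\bm s)^2/k}\qquad\forall\bm s\in\R^m.
\end{equation}
If $\rho(\bm s)\ge r/2$, this follows from Lemma~\ref{lem:decay}\,(ii), because $0\le\hat\kappa\le1$, $\frac1{80}-\frac1k\ge\frac1{100}$ and $r^2/400=k^2m$. Suppose that $\rho(\bm s)<r/2$. Whenever $\|\bm g\|\le r/4$, a lattice point $\bm t$ nearest to $\bm s-\bm g$ satisfies $\rho(\bm t)\le r/2+r/4+\sqrt m/2\le r$ and thus belongs to~$\mc F$. Hence $1-\hat\kappa(\bm s)\le\PP[\|\bm g\|>r/4]$, and~\eqref{eq:pointwise} follows from~\eqref{eq:tails} and Lemma~\ref{lem:decay}\,(ii).

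By~\eqref{eq:pointwise}, Lemma~\ref{lem:decay}\,(iii) and Fourier inversion, $\|f-f*\kappa\|_{L^\infty}$ is negligible. The Gaussian bound on~$|\kappa|$ further gives
\begin{align*}
\|f-f*\kappa\|_{L^1}&\le\Vol(\mc R)\,\|f-f*\kappa\|_{L^\infty}+\PP[\bm X+\bm Y\notin\mc R]+|\mc F|\,\PP[\bm X+\bm Y+\bm g\notin\mc R],\\
\int_{\R^m\setminus\mc R}\EE|\kappa(\bm u-\bm Y)|\,\diff\bm u&\le|\mc F|\,\PP[\bm Y+\bm g\notin\mc R].
\end{align*}
Both right hand sides are negligible by~\eqref{eq:tails}. Lemma~\ref{lem:smooth} thus shows that $V$ differs negligibly from $\int_{\mc R}G(\bm u)\,\EE[\kappa(\bm u-\bm Y)]\,\diff\bm u$.

It remains to account for the Taylor polynomials. Taylor's theorem for the cosine and the inequality $a^{2n}/(2n)!\le e^{-n}\cosh(\sqrt e\,a)$ imply that
\[
|\varphi(\bm u)-\varphi_n(\bm u)|\le\frac{\EE[(\bm\xi^\top\bm u)^{2n}]}{(2n)!}\le e^{-n}e^{13e\|\bm u\|^2/24}\le e^{-n+2\|\bm u\|^2}\qquad\forall\bm u\in\R^m.
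\]
For $\bm u\in\mc R$ we have $2\|\bm u-\bm Y\|^2\le16r^2+4\|\bm Y\|^2$, so~\eqref{eq:subgauss} yields $\EE|(\varphi-\varphi_n)(\bm u-\bm Y)|\le3^{m/2}e^{-r^2}$. In particular, $\EE|\varphi_n(\bm u-\bm Y)|\le1+3^{m/2}$. On $[-\Theta,\Theta]$ we also have $|\cos-\cos_D|\le(e\Theta/D)^D\le e^{-k^2m}$. Replacing first $\varphi$ and then the cosine in~\eqref{eq:kernel} therefore changes the integral by at most
\[
|\mc F|\Vol(\mc R)\big(3^{m/2}e^{-r^2}+(1+3^{m/2})e^{-k^2m}\big),
\]
which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
As $e>2$, Proposition~\ref{prop:error} allows us to fix $k_0$ so that $|V-\widehat V|\le2^{-k^2m-2}\le2^{-L-2}$. We show that $(2\pi)^m\widehat V$ is a rational number that can be computed exactly in time $2^{\mc O(km)}\poly(S)$. Dividing it by $(2\pi)^m$ to within $2^{-L-2}$ then gives a total error of at most $2^{-L}$, including the error $2^{-L-1}$ caused by the appended columns.

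Fix $\bm t\in\mc F$, and let $\mc I$ be the set of pairs $(\bm\alpha,a)\in\Z_+^m\times\Z_+$ with $|\bm\alpha|<2n$ and $a<D$. As $n=\mc O(k^2m)$, we have
\[
|\mc I|\le\binom{2n+m}{m}D\le\big(e(1+2n/m)\big)^mD\le2^{\mc O(km)}d.
\]
Treating $\bm t^\top\bm u$ and $\bm t^\top\bm Y$ as additional variables, we expand the polynomial inside the expectation in~\eqref{eq:estimate} into at most $|\mc I|^2$ rational multiples of products $\bm u^{\bm\alpha}(\bm t^\top\bm u)^a\,\bm Y^{\bm\alpha'}(\bm t^\top\bm Y)^{a'}$. It thus suffices to compute
\[
\EE\big[\bm Y^{\bm\alpha}(\bm t^\top\bm Y)^a\big]\qquad\text{and}\qquad\int_{\bm z+\mc Q}G(\bm u)\,\bm u^{\bm\alpha}(\bm t^\top\bm u)^a\,\diff\bm u
\]
for all $(\bm\alpha,a)\in\mc I$ and all cubes $\bm z+\mc Q$ of~$\mc R$.

We obtain the moments by adding the independent summands $x_i\bm v_i$ of~$\bm Y$ one at a time. By the binomial theorem, each new moment is a linear combination of old moments with indices in~$\mc I$, and the coefficients involve only powers of the entries of $\bm v_i$, powers of $\bm t^\top\bm v_i$ and moments of~$x_i$. This takes time polynomial in $|\mc I|$, $n$ and~$S$.

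By the definition of~$G$, each integral is that of $\bm u^{\bm\alpha}(\bm t^\top\bm u)^a$ over the rational polytope
\[
\Big\{(\bm x_H,\bm u)\in[-\tfrac12,\tfrac12]^H\times(\bm z+\mc Q):\ \bm u+\sum_{i\in H}q_ix_i\bm v_i\in\mc C\Big\},
\]
which is described by $2|H|+3m=\mc O(km)$ inequalities. Since $(a+1)\prod_j(\alpha_j+1)\le|\mc I|$, Lemma~\ref{lem:integrate} evaluates it in time $2^{\mc O(km)}\poly(S)$. There are $2^{\mc O(km)}d$ choices of $\bm t$, $\bm z$ and $(\bm\alpha,a)$, and $km=\mc O(\sqrt{mL}+m)$. The theorem follows.
\end{proof}

\section{Optimal Algorithms for Semi-Discrete Optimal Transport}\label{sec:solve}
For the quadratic cost, the value and the gradient of the dual objective in~\eqref{eq:dual} can both be expressed through volumes of truncated hypercubes. This leads to the first part of the next theorem. The second part is the usual sampling bound, which we include to cover the range $N>L$.

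\begin{theorem}[Upper bounds]\label{thm:upper}
Consider instances with $N$ atoms, precision~$L$ and size~$S$.
\begin{enumerate}[label=(\roman*)]
\item If $p=2$, they can be solved deterministically in time $2^{\mc O(\sqrt{NL}+N)}\poly(S)$.
\item For any fixed rational $p\ge1$, they can be solved by a randomized algorithm in time $2^{\mc O(L)}\poly(S)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For~(i), merge equal atoms. By Proposition~\ref{prop:dual} and the identity $\EE_{\bm x\sim\mu}\|\bm x\|^2=d/3$, the number $-W_c(\mu,\nu)$ is the minimum over $[-d,0]^N$ of the convex function
\[
\Psi(\bm\phi)=\EE_{\bm x\sim\mu}[M_{\bm\phi}(\bm x)]-\frac d3-\bm\nu^\top\bm\phi,\qquad M_{\bm\phi}(\bm x)=\max_{j\in[N]}\big\{\phi_j+2\bm y_j^\top\bm x-\|\bm y_j\|^2\big\}.
\]
This function varies by at most $2d$ on the box. Its partial derivatives are $\mu(\mc X_j(\bm\phi))-\nu_j$, and each cell is a hypercube cut by $N-1$ halfspaces. As $|M_{\bm\phi}|\le2d$ on the cube, we also have
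\[
\EE_{\bm x\sim\mu}[M_{\bm\phi}(\bm x)]=2d-4d\,\Vol\big\{(\bm x,x_0)\in[0,1]^{d+1}:M_{\bm\phi}(\bm x)\le4dx_0-2d\big\},
\]
and the set on the right is a hypercube cut by $N$ halfspaces. Let $\eta=2^{-L}/5$. Computing these $N+1$ volumes to within $\eta/(4dN)$ implements the oracle of Lemma~\ref{lem:ellipsoid}, and the oracle's value at the point returned by that lemma is within $5\eta$ of the minimum. By Theorem~\ref{thm:volume}, each of the $\poly(S)$ volumes takes time $2^{\mc O(\sqrt{N(L+\log(dN))}+N)}\poly(S)$. The claim follows because $\sqrt{N\log(dN)}\le N+\log(dN)$.

For~(ii), replace $\mu$ by the empirical measure of $M$ independent samples. For $\bm\phi\in[-d^{p/2},0]^N$, the integrand in~\eqref{eq:dual} is bounded by $2d^{p/2}$ in absolute value and is $1$-Lipschitz in~$\bm\phi$ for the $\infty$-norm. A grid of mesh $2^{-L-3}$ in this box has $2^{\poly(S)}$ points. By Hoeffding's inequality and a union bound over the grid, $M=4^L\poly(S)$ samples suffice to change the optimal value by at most $2^{-L-1}$ with probability at least~$2/3$. Knowing the samples and the costs to $\mc O(L+\log d)$ bits adds an error of at most $2^{-L-1}$. What remains is a linear program of bit length $4^L\poly(S)$.
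\end{proof}

\begin{corollary}[Tight complexity]\label{cor:tight}
Let $p=2$.
\begin{enumerate}[label=(\roman*)]
\item All instances can be solved in time $2^{\mc O(\sqrt{L\min\{N,L\}})}\poly(S)$, deterministically if $N\le L$. Under the randomized ETH, the exponent is optimal up to a constant factor along every admissible function $N(\cdot)$.
\item For fixed $N\ge2$ and $\lambda>0$, an accuracy of $d^{-\lambda\log_2d}$ is attainable in deterministic polynomial time. Under ETH, the constant $\lambda$ cannot be replaced by any function of~$d$ that tends to infinity.
\end{enumerate}
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:upper}\,(i) if $N\le L$, in which case $N\le\sqrt{NL}$, and Theorem~\ref{thm:upper}\,(ii) otherwise. For fixed~$N$ and $L=\mc O((\log d)^2)$ the first of these bounds is polynomial. The negative statements are Theorem~\ref{thm:lower} and Corollary~\ref{cor:two}\,(ii).
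\end{proof}

\appendix
\section{Convex Minimization with an Inexact Oracle}
The following form of the ellipsoid method is standard. We include the argument because both of our reductions need the oracle error to be proportional to the final error.

\begin{lemma}\label{lem:ellipsoid}
Let $\mc K\subset\R^m$ be a full-dimensional rational box or simplex, let $0<\eta\le R$ be rational, and let $\Psi:\mc K\to\R$ be convex and continuous with $\max\Psi-\min\Psi\le R$. Suppose that, for rational $\bm z\in\mc K$, an oracle returns a number $a$ and a vector $\bm g$ of polynomial bit length with
\[
|a-\Psi(\bm z)|\le\eta\qquad\text{and}\qquad\Psi(\bm z')\ge\Psi(\bm z)+\bm g^\top(\bm z'-\bm z)-\eta\quad\forall\bm z'\in\mc K.
\]
Then we can find $\bm z\in\mc K$ with $\Psi(\bm z)\le\min\Psi+4\eta$ deterministically, using a number of oracle calls and bit operations that is polynomial in the bit length of $\mc K$, $R$ and~$\eta$.
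\end{lemma}
\begin{proof}
Let $\bm z^\star$ be a minimizer and $\mc K'=\bm z^\star+(\eta/R)(\mc K-\bm z^\star)$. Then $\Psi\le\min\Psi+\eta$ on~$\mc K'$, and $\Vol(\mc K')=(\eta/R)^m\Vol(\mc K)$. The central-cut ellipsoid method in finite precision \citep[\S~3.2]{gls}, or bisection if $m=1$, maintains an ellipsoid containing all points of~$\mc K$ that satisfy the cuts made so far. It brings the volume below $\Vol(\mc K')$ in polynomial time. If the current center $\bm z$ lies outside~$\mc K$, we cut with a violated constraint. Otherwise we call the oracle and impose $\bm g^\top(\bm z'-\bm z)\le0$, stopping if $\bm g=\bm 0$. Whether we stop early or a point of~$\mc K'$ is eventually cut off, some queried $\bm z$ and some $\bm z'\in\mc K'$ satisfy $\bm g^\top(\bm z'-\bm z)\ge0$. Hence $\Psi(\bm z)\le\Psi(\bm z')+\eta\le\min\Psi+2\eta$. The queried point with the smallest value of~$a$ therefore has the required property.
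\end{proof}

\section{Exact Integration over Polytopes with Few Facets}
The recursion in the next proof is due to \citet{lasserre}. Storing its intermediate results face by face makes it singly exponential in the number of inequalities.

\begin{lemma}\label{lem:integrate}
Let $\mc P\subset\R^n$ be a polytope given by $M$ rational inequalities, let $\ell_1,\dots,\ell_J$ be rational linear forms, and let $\bm\alpha\in\Z_+^J$. The integral of $\bm\ell^{\bm\alpha}=\prod_j\ell_j^{\alpha_j}$ over~$\mc P$ can be computed exactly in time polynomial in $2^M$, $\prod_j(\alpha_j+1)$ and the bit length of the data.
\end{lemma}
\begin{proof}
The integral vanishes unless $\mc P$ is full-dimensional. List the at most $2^M$ non-empty faces and their incidences by linear programming. For each face~$F$ choose a vertex $\bm p_F$ and a rational basis $\bm B_F$ of its direction space, taking the standard basis for $F=\mc P$. Let $\lambda_F$ be the Lebesgue measure on the affine hull of~$F$ that gives mass~$1$ to the parallelepiped spanned by~$\bm B_F$. For a vertex this is a unit point mass. Put $I(F,\bm\beta)=\int_F\bm\ell^{\bm\beta}\,\diff\lambda_F$ for $\bm 0\le\bm\beta\le\bm\alpha$.

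If $F$ is a vertex, then $I(F,\bm\beta)=\bm\ell^{\bm\beta}(\bm p_F)$. Otherwise, apply the divergence theorem within~$F$ to the field $(\bm x-\bm p_F)\bm\ell^{\bm\beta}(\bm x)$. By Euler's identity its divergence is $(\dim F+|\bm\beta|)\bm\ell^{\bm\beta}-\bm p_F^\top\nabla\bm\ell^{\bm\beta}$, and thus
\[
(\dim F+|\bm\beta|)\,I(F,\bm\beta)=\sum_{j:\,\beta_j>0}\beta_j\,\ell_j(\bm p_F)\,I(F,\bm\beta-\bm e_j)+\sum_{F'}c_{F,F'}\,I(F',\bm\beta).
\]
Here $F'$ ranges over the facets of~$F$, and $c_{F,F'}$ is the absolute determinant of the vectors $(\bm p_{F'}-\bm p_F,\bm B_{F'})$ expressed in the basis~$\bm B_F$. This rational recursion fills a table with at most $2^M\prod_j(\alpha_j+1)$ entries and has depth at most $n+|\bm\alpha|$. Its coefficients and initial values have a common denominator whose bit length is polynomial in $2^M$, $|\bm\alpha|$ and the bit length of the data. All entries therefore have bit length polynomial in these quantities. As $|\bm\alpha|\le\prod_j(\alpha_j+1)$, the claim follows.
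\end{proof}

\end{document}
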